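# Optimal Sample–Error Tradeoffs For Agnostic Conditional Classification With Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In conditional classification, a learner chooses a classifier together with a subset of the data on which it must be accurate. Huang and Juba showed that, for Gaussian features in $\mathbb R^d$, if some homogeneous halfspace selector has error $\epsilon$, then one with error $O((\epsilon\sqrt{\ln 1/\epsilon})^{1/2})$ can be found efficiently. They asked whether this can be improved. We show that the answer depends on the number of examples. Suppose the good selector has $k\le d$ nonzero weights, and let $r=\min(k,\sqrt d)$. We prove two lower bounds, each for statistical query algorithms and for low-degree tests. With $r^{2-\Omega(1)}$ examples, the error of Huang and Juba is optimal, including its logarithmic factor. With $r^{4-\Omega(1)}$ examples, the error must be $\Omega(\epsilon\ln 1/\epsilon)$. We give algorithms that match both error bounds up to constants and both sample exponents exactly. In particular, for dense selectors the optimal error is $\Theta(\epsilon\ln1/\epsilon)$ between about $d$ and about $d^2$ examples, and $\Theta(\epsilon)$ afterwards. Ordinary agnostic classification has no such tradeoff.

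## 1 Introduction

A simple classifier may be unreliable on a population and still be accurate on a large part of it. Conditional classification asks for such a classifier along with a **selector** that describes the part. We study how the error attainable by an efficient learner depends on its sample size, for homogeneous halfspace selectors, Gaussian features and arbitrary labels.

### 1.1 Background and Motivation

Let $h(w)=\{x:\langle w,x\rangle\ge0\}$. For a classifier $c$ and a set $S$, put
$$\mathrm{err}(c,S)=\Pr\{x\in S,\ c(x)\neq y\}.$$
A homogeneous halfspace has Gaussian measure $1/2$, so its conditional error is twice this quantity. We consider the problem of Huang and Juba [1], with an added sparsity parameter. Their setting is $k=d$.

**Problem 1.1 (Conditional Classification With $k$-Sparse Selectors).** Let $\mathcal D$ be a distribution on $\mathbb R^d\times\{0,1\}$ with standard normal $x$-marginal, and let $\mathcal C$ be a finite class of classifiers. Suppose $\mathrm{err}(c,h(v))\le\epsilon$ for some $c\in\mathcal C$ and some unit vector $v$ with at most $k$ nonzero entries. Given $k$, $\epsilon$ and $n$ examples, find $c'\in\mathcal C$ and $w\ne0$ with small $\mathrm{err}(c',h(w))$.

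Throughout, we write
$$L=\ln(1/\epsilon),\qquad r=\min(k,\sqrt d).$$
Exhaustive search achieves error $O(\epsilon)$ from $\tilde O((k\ln d+\ln|\mathcal C|)/\epsilon)$ examples. The efficient algorithm of [1, Theorem 3.1 and Lemma 3.4] achieves $O((\epsilon\sqrt L)^{1/2})$ from $\tilde O(d/\epsilon^6)$ examples. Its authors ask whether this error can be improved. They also reduce agnostic classification to conditional classification, and suggest that the latter may be strictly harder to approximate.

### 1.2 Challenges Of Conditional Classification From Few Examples

In ordinary classification, the labels on the two sides of a good halfspace reveal its normal vector through a first moment. Here nothing is promised outside $h(v)$. The mistakes of $c$ may fill a thin slab of mass $p$ just outside it.

Along $v$, this slab shifts the first moment of the mistakes by order $p^2$ and lowers their second moment by order $p$. An adversary may place further mistakes, of mass $O(\epsilon)$, at distance $\sqrt{2L}$ from the boundary. These can cancel the first effect when $p^2\approx\epsilon\sqrt L$, and both effects when $p\approx\epsilon L$. This is the source of our lower bounds.

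It takes more work to show that the adversary has nothing better. The mistakes may be compressed in many directions and at many scales, and we must undo this while losing only one factor of $L$.

### 1.3 Our Contribution

Our results are summarized below. In the table, $\epsilon$ is small and fixed, $k=d^{\Omega(1)}$, and $\ll$ means smaller by a power of $d$.

| Examples | Lower bound (Theorems 4.2, 4.5) | Algorithm (Theorem 3.2) |
|---|---|---|
| $k\ll n\ll r^2$ | $\frac12(\epsilon\sqrt L)^{1/2}$ | $\frac32(\epsilon\sqrt L)^{1/2}$ |
| $r^2\ll n\ll r^4$ | $1.9\,\epsilon L$ | $O(\epsilon L)$ |
| $r^4\ll n$ | $\epsilon$ (trivial) | $8\epsilon$ |

Our main contribution is the pair of lower bounds. They hold for statistical query (SQ) algorithms, even ones that may output any classifier and any set of measure $1/2$. The same instances are hard for low-degree polynomial tests. To our knowledge, no superconstant lower bound on the approximation factor was known for this problem at any sample size above the information-theoretic one.

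Our second contribution is the matching algorithms. The first row shows that the error in [1] is the true order for learners whose sample size is nearly linear in the sparsity. For $k=d$ that row is empty, and the second row applies. There we reach error $O(\epsilon L)$ from $O(dL^2/\epsilon)$ examples, and any improvement in its order needs $d^{2-o(1)}$ examples in our lower bound models.

**Remark 1.** Agnostic classification with $k$-sparse homogeneous halfspaces can be solved to error $O(\epsilon)$ in polynomial time from $\tilde O(k\,\mathrm{polylog}(d)/\epsilon)$ examples [11]. At that sample size, our bounds force an approximation factor of $\Omega(L)$ for dense selectors and $\Omega(L^{1/4}/\sqrt\epsilon)$ for sparse ones. In this sense conditional classification is strictly harder to approximate.

**Organization.** Section 2 fixes notation. Section 3 presents the algorithms, Section 4 the lower bounds, and Section 5 their limitations. All proofs are in the appendices.

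### 1.4 Related Works

**Conditional Learning.** After [1], Huang and Juba obtained error $O(\epsilon^{1/4})$ for more general marginals [2]. They also ruled out additive error $1/\ln^{1/2+\Omega(1)}d$ for homogeneous selectors under the LWE assumption [3]. That result does not exclude constant-factor approximation.

**Reliable And Partial Learning.** The closest lower bound is due to Diakonikolas, Ren and Zarifis [4], who hide one-sided labels along a secret direction. Their hardness comes from the halfspace having small mass, whereas ours has mass $1/2$.

Diakonikolas, Kane and Ma [5] learn halfspaces on a subpopulation of a log-concave distribution; see also [6]. They lose polylogarithmic factors using two moments and a constant factor using four, which anticipates the roles of these moments here. They do not produce selectors of prescribed mass or determine the optimal error for a given sample size.

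**Sample–Computation Tradeoffs.** We use the hidden-direction method of Diakonikolas, Kane and Stewart [7], who proved $k^2$ and $d^2$ barriers for robust estimation. Damian et al. [10] relate sample exponents to the first unmatched moment in single-index models. Our passage from pairwise correlations to lower bounds follows [8, 9]. Our new ingredients are the label distributions and the proof that they are extremal up to constants.

**Algorithmic Tools.** Combining the Perceptron with outlier removal goes back to [12], and the determinant potential is in the spirit of [13]. We also use truncated gradient steps [14] and the semidefinite relaxation of sparse PCA [15]. We extract directions from flattened Hermite tensors, as in [4, 5].

## 2 Preliminaries

We assume that $\epsilon$ is below a sufficiently small absolute constant, and $o(1)$ refers to $\epsilon\to0$. We write $O^*(N)$ for $N\cdot\mathrm{poly}(\ln 2d,1/\epsilon)$. Running times count real arithmetic operations. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, also for matrices and tensors.

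As in [1], once a classifier $c$ is fixed we replace $y$ by $\mathbb 1\{c(x)\ne y\}$. We then write
$$\psi_w=y\,\mathbb 1\{x\in h(w)\},\qquad \mathrm{err}_P(w)=\mathbb E_P[\psi_w],$$
and omit $P$ when $P=\mathcal D$. Note that $h(0)=\mathbb R^d$.

Let $Z$ be a standard normal variable with density $\varphi$, and let $\chi_j$ be the orthonormal Hermite polynomials. The normalized Hermite tensor $H_j(x)$ satisfies
$$\langle H_j(x),u^{\otimes j}\rangle=\chi_j(\langle u,x\rangle),\qquad \mathbb E\langle H_j(x),W\rangle^2\le\|W\|_F^2\tag{1}$$
for all unit vectors $u$ and all tensors $W$ of order $j$. For unit vectors $u,v$, the expectation $\mathbb E[\chi_i(\langle u,x\rangle)\chi_j(\langle v,x\rangle)]$ equals $\langle u,v\rangle^j$ if $i=j$ and is zero otherwise.

## 3 Conditional Classification From One, Two And Four Moments

### 3.1 Algorithm Overview

Our three algorithms share a Perceptron loop. They differ in how they find an update.

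**Definition 3.1 (Cut).** A *$\rho$-cut at $w$* is a vector $g$ with $\|g\|_2\le2$, $\langle g,w\rangle\ge0$ and $\langle g,v\rangle\le-\rho$.

Let $\mathrm{soft}_t$ apply $a\mapsto\mathrm{sign}(a)(|a|-t)_+$ to each coordinate.

> **Algorithm 1: Thresholded Perceptron with parameter $\rho$**
>
> 1. Set $\tau=\rho/(6\sqrt k)$, $T=\lfloor16/\rho^2\rfloor$ and $w_0=0$.
> 2. For $t=0,\dots,T$, obtain an estimate $\hat g_t$ of a cut at $w_t$, and set $w_{t+1}=\mathrm{soft}_{2\tau}(w_t-\hat g_t)$.
> 3. Return the candidates $w_0,\dots,w_T$.

The simplest choice of cut is the mean $\mathbb E[\psi_wx]$ of the selected mistakes. It can fail when most mistakes are compressed along $v$, because a few distant ones then dominate. Algorithm 2 looks for compressed directions, records them in a matrix $B$, and discards points that are large in the metric of $B$. Put
$$J=\lceil5L\rceil,\qquad\Delta=800\,\epsilon J.$$

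> **Algorithm 2: Trimmed mean at $w$ under a distribution $P$**
>
> 1. Set $B=0$.
> 2. Repeat $J$ times:
>    - Set $\psi=\psi_w\mathbb 1\{x^\top Bx\le J\}$, $M=\mathbb E_P[\psi\,xx^\top]$ and $A=I+B$.
>    - If $\mathrm{Test}(M,A)$ says "stop", return $\mathbb E_P[\psi x]$.
>    - Otherwise Test supplies a matrix $U$. Set $B\leftarrow B+U$.
> 3. Return $0$.

We call Test *valid* if it meets two requirements:

- Every $U$ it supplies has $U\succeq0$, $\langle A^{-1},U\rangle=1$ and $\langle M,U\rangle\le\Delta/10$.
- It says "stop" only if $v^\top Mv\ge(\Delta/20)\,v^\top A^{-1}v$.

Appendix B implements Test without knowing $v$, by an eigenvector computation or a semidefinite program.

### 3.2 Guarantees For Finite Classes

**Theorem 3.2 (Upper Bounds).** There are algorithms for Problem 1.1 that achieve the following with probability at least $0.9$.

- **(a)** Error $\frac32(\epsilon\sqrt L)^{1/2}$, from $O^*(k)$ examples in time $\mathrm{poly}(d,|\mathcal C|,1/\epsilon)$.
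- **(b)** Error $O(\epsilon L)$, from $\min\{O^*(k^2),\,O(dL^2/\epsilon)\}$ examples in time $\mathrm{poly}(d,|\mathcal C|,1/\epsilon)$.
- **(c)** Error $8\epsilon$, from $O^*(r^4)$ examples in time $\mathrm{poly}(d,|\mathcal C|)\,2^{\mathrm{poly}(1/\epsilon)}$.

Each uses $O(\ln|\mathcal C|/\epsilon)$ further examples to choose the classifier.

The proof rests on the fact that Algorithm 1 cannot keep receiving cuts. Thresholding lets it tolerate entrywise estimation error, so its sample size scales with $k$.

**Lemma 3.3.** Suppose that, for each $i<t$, there is a $\rho$-cut $g_i$ at $w_i$ with $\|\hat g_i-g_i\|_\infty\le\tau$. Then $\langle w_t,v\rangle\ge0$, the vector $w_t$ has at most $4t/\tau^2$ nonzero entries, and $t\le T$.

It therefore suffices to find a cut whenever the error is too large. We show how to do so from one, two and four moments.

**Proposition 3.4 (One Moment).** If $\mathrm{err}(w)>1.3(\epsilon\sqrt L)^{1/2}$, then $\mathbb E[\psi_wx]$ is an $\epsilon$-cut at $w$.

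**Proposition 3.5 (Two Moments).** Suppose that Test is valid and $P$ satisfies the following conditions.

- **(P1)** $\mathrm{err}_P(v)\le3\epsilon$.
- **(P2)** For all $\|a\|_2\le1$, we have $\mathbb E_P\langle a,x\rangle^2\le4$ and $\mathbb E_P[\langle a,x\rangle^2\mathbb 1\{\langle a,x\rangle^2>J\}]\le\epsilon J$.
- **(P3)** $P\{x^\top Bx\le J/5\}\le3\epsilon$ for all $B\succeq0$ with $\det(I+B)\ge2^J$.

If $\mathrm{err}_P(w)>\Delta$, then Algorithm 2 returns an $\epsilon^3$-cut at $w$. If Test supplies only rank-one matrices, (P3) is needed only for $B$ of rank at most $J$.

Each update at least doubles $\det(I+B)$, while many mistakes remain small in the metric of $B$. A set of mass $\Delta$ cannot be compressed in this way more than $O(L)$ times. This is why only one logarithm is lost.

**Proposition 3.6 (Four Moments).** Suppose $\langle w,v\rangle\ge0$ and $\mathrm{err}(w)>7\epsilon$. Write the projection of $v$ onto $w^\perp$ as $\beta u$, with $\|u\|_2=1$ and $\beta\ge0$. Then $\beta\ge24\epsilon$, and
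$$|\mathbb E[\psi_w\,\chi_j(\langle u,x\rangle)]|\ge\epsilon/7\quad\text{for some } j\in\{1,2,3,4\}.$$

So four moments cannot all be cancelled, and the singular vectors of the moment tensors give a short list that contains a cut.

## 4 Improving The Error Without More Examples Is Hard

We use the standard statistical query oracle that models $n$ examples.

**Definition 4.1 (VSTAT [8]).** Given $F:\mathbb R^d\times\{0,1\}\to[0,1]$ with mean $\mu$ under $\mathcal D$, the oracle $\mathrm{VSTAT}(n)$ returns any value within $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$ of $\mu$.

For the rest of this section, fix $\gamma\in(0,1)$. Assume that $r\ge1/\epsilon$ and that $r$ is sufficiently large in terms of $\gamma$. Put
$$E_2=\tfrac12(\epsilon\sqrt L)^{1/2},\qquad E_4=1.9\,\epsilon L.$$

**Theorem 4.2 (Main Theorem).** Let $j\in\{2,4\}$. Consider a randomized algorithm that makes at most $2^{r^{\gamma/5}}$ queries to $\mathrm{VSTAT}(r^{j-\gamma})$. Suppose it outputs an arbitrary classifier $c'$ and a set $S$ of Gaussian measure at least $1/2$. Then there are an instance of Problem 1.1, with $\mathcal C$ containing only the constant classifier $0$, and a legal oracle for it, such that
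$$\mathrm{err}(c',S)>E_j$$
with probability at least $0.99$.

The hard instances are built from the slab and tails of Section 1.2, balanced exactly.

**Lemma 4.3 (Hiding A Slab).** For $j\in\{2,4\}$, there is a function $f:\mathbb R\to[0,1]$ such that:

1. $\mathbb E[f(Z)\mathbb 1\{Z\ge0\}]\le\epsilon$;
2. $\mathbb E[f(Z)\chi_i(Z)]=0$ for $1\le i<j$;
3. $p=\mathbb Ef(Z)$ satisfies $2.05E_j\le p<1/2$.

For a unit vector $v$, let $\mathcal D_v$ have standard normal $x$ and $\Pr\{y=1\mid x\}=f(\langle v,x\rangle)$. By item 1, this is an instance of Problem 1.1 whenever $v$ is $k$-sparse. Let $\mathcal D_0$ have standard normal $x$ and an independent label with mean $p$. Under $\mathcal D_0$, every permitted output has error at least $p/2$.

It remains to show that $\mathcal D_v$ is hard to tell from $\mathcal D_0$. Let $\ell_v=d\mathcal D_v/d\mathcal D_0-1$. Fix a prime $q\in[r/2,r]$ and put $s=\lceil r^{\gamma/5}\rceil$.

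**Lemma 4.4 (Pairwise Correlations).** There is a set $\mathcal V$ of $q^{s+1}$ unit vectors in $\mathbb R^d$, each with $q\le k$ entries equal to $q^{-1/2}$, such that for distinct $u,v\in\mathcal V$,
$$\mathbb E_{\mathcal D_0}[\ell_v^2]\le1,\qquad0\le\mathbb E_{\mathcal D_0}[\ell_u\ell_v]\le\kappa:=256\,r^{4\gamma/5-j}.$$

These bounds imply that any one query is informative about very few $v\in\mathcal V$, which yields Theorem 4.2. They also rule out low-degree tests, the usual model for spectral methods.

**Theorem 4.5 (Low-Degree Hardness).** Let $j\in\{2,4\}$ and $2\le n\le r^{j-\gamma}$. Let $\mathbb Q=\mathcal D_0^{\otimes n}$. Let $\mathbb P$ be the average of $\mathcal D_v^{\otimes n}$ over all unit vectors $v$ with $q$ entries equal to $q^{-1/2}$. Every polynomial $G$ in the examples of degree at most $s/5$ satisfies
$$(\mathbb E_{\mathbb P}G-\mathbb E_{\mathbb Q}G)^2\le O(r^{-\gamma/5})\,\mathrm{Var}_{\mathbb Q}(G).$$

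A learner with error at most $E_j$ would solve this testing problem. Since $p/2\ge1.025E_j$, one only has to evaluate its output on $O(1/\epsilon)$ more examples.

## 5 Limitations And Future Work

Our lower bounds are unconditional, but they concern two restricted models of computation. A reduction from a standard assumption such as planted clique would extend them to all efficient algorithms. The constants in our upper and lower bounds do not meet, and we have not tried to optimize the dependence on $\epsilon$ in Theorem 3.2(c). Finally, our algorithms compete with $k$-sparse selectors but may output halfspaces with more than $k$ nonzero weights. We leave open whether requiring exactly $k$ changes the tradeoff.

## A Analysis of the Perceptron and Its Cuts

**Proof of Lemma 3.3.** Fix $i<t$ and put $z=w_i-g_i$. Each coordinate satisfies
$$|(w_{i+1})_a|\le(|z_a|-\tau)_+,\qquad|(w_{i+1})_a-z_a|\le3\tau.$$
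The first inequality gives $\|w_{i+1}\|_2^2\le\|z\|_2^2\le\|w_i\|_2^2+4$. It also shows that $w_{i+1}$ has at most $\|z\|_2^2/\tau^2\le4(i+1)/\tau^2$ nonzero entries.

Since $\|v\|_1\le\sqrt k$, the second inequality gives
$$\langle w_{i+1},v\rangle\ge\langle w_i,v\rangle+\rho-3\tau\sqrt k=\langle w_i,v\rangle+\rho/2.$$
Hence $t\rho/2\le\langle w_t,v\rangle\le2\sqrt t$, and so $t\le16/\rho^2$. ∎

**Proof of Proposition 3.4.** Let $g=\mathbb E[\psi_wx]$. Then $\|g\|_2\le1$ by Cauchy–Schwarz, and $\langle g,w\rangle\ge0$ because $\psi_w$ vanishes outside $h(w)$.

Let $z=\langle v,x\rangle$. The event $\{\psi_w=1,z\ge0\}$ has probability at most $\epsilon$. Therefore
$$\mathbb E[\psi_wz_+]\le\epsilon\sqrt{2L}+\mathbb E(Z-\sqrt{2L})_+\le\epsilon(\sqrt{2L}+1)\le1.5\,\epsilon\sqrt L.$$
The event $\{\psi_w=1,z<0\}$ has probability $m\ge\mathrm{err}(w)-\epsilon\ge1.2(\epsilon\sqrt L)^{1/2}$. Since $\varphi\le1/\sqrt{2\pi}$,
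$$\mathbb E[\psi_w(-z)_+]\ge\int_0^\infty\Big(m-\frac t{\sqrt{2\pi}}\Big)_+dt=m^2\sqrt{\pi/2}\ge1.8\,\epsilon\sqrt L.$$
Thus $\langle g,v\rangle\le-0.3\,\epsilon\sqrt L\le-\epsilon$. ∎

**Proof of Proposition 3.5.** All expectations are under $P$.

*The loop stops.* At an update, $A^{-1/2}UA^{-1/2}$ is positive semidefinite with trace one. Hence
$$\det(A+U)\ge2\det A,\qquad A+U\preceq2A.\tag{2}$$
Let $\Phi(B)=\mathbb E[\psi_w\min(x^\top Bx,J)]$. Points with $x^\top Bx>J$ contribute nothing to an increase of $\Phi$. Therefore
$$\Phi(B+U)\le\Phi(B)+\langle M,U\rangle\le\Phi(B)+\Delta/10.$$
Suppose $J$ updates occur. Then $\det(I+B)\ge2^J$ and $\Phi(B)\le J\Delta/10$. Markov's inequality gives $\mathbb E[\psi_w\mathbb 1\{x^\top Bx>J/5\}]\le\Delta/2$. As $\mathbb E\psi_w>\Delta$, we get
$$P\{x^\top Bx\le J/5\}>\Delta/2>3\epsilon,$$
which contradicts (P3). So Test says "stop" in some round.

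*The output is a cut.* Take $B,A,\psi$ from that round and let $g=\mathbb E[\psi x]$. Then $\langle g,w\rangle\ge0$, and $\|g\|_2\le2$ by (P2). Define
$$\sigma=(v^\top A^{-1}v)^{1/2},\qquad a=A^{-1}v/\sigma,\qquad z=\langle v,x\rangle/\sigma.$$
By (2), $\sigma^2\ge2^{-J}\ge\epsilon^4$. By validity, $\mathbb E[\psi z^2]\ge\Delta/20=40\epsilon J$.

We have $\|a\|_2^2+a^\top Ba=1$ and $z=\langle a,x\rangle+a^\top Bx$. When $\psi=1$, Cauchy–Schwarz gives $|a^\top Bx|\le\sqrt J$. If also $|z|>2\sqrt J$, it follows that $|\langle a,x\rangle|>\sqrt J$ and $|z|\le2|\langle a,x\rangle|$. So (P2) yields
$$\mathbb E[\psi z^2\mathbb 1\{|z|>2\sqrt J\}]\le4\epsilon J.$$
Splitting at $|z|=2\sqrt J$ and using (P1), we obtain
$$\mathbb E[\psi z_+]\le2\sqrt J\cdot3\epsilon+\frac{4\epsilon J}{2\sqrt J}=8\epsilon\sqrt J,\qquad
\mathbb E[\psi|z|]\ge\frac{40\epsilon J-4\epsilon J}{2\sqrt J}=18\epsilon\sqrt J.$$
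Since $z=2z_+-|z|$, we conclude that $\langle g,v\rangle=\sigma\,\mathbb E[\psi z]\le-2\sigma\epsilon\sqrt J\le-\epsilon^3$. ∎

**Proof of Proposition 3.6.** If $w=0$, then $\beta=1$. Otherwise let $\theta\le\pi/2$ be the angle between $w$ and $v$. Then $7\epsilon<\mathrm{err}(w)\le\epsilon+\theta/(2\pi)$, so $\beta=\sin\theta\ge2\theta/\pi\ge24\epsilon$.

Put $z=\langle u,x\rangle$. The vector $v$ is a nonnegative combination of $w$ and $u$, so $h(w)\cap h(u)\subseteq h(v)$. Hence $\mathbb E[\psi_w\mathbb 1\{z\ge0\}]\le\epsilon$. Consider the polynomial
$$Q(z)=z(3-z)(z+2)^2=5+9\chi_1+2\sqrt2\,\chi_2-\sqrt6\,\chi_3-\sqrt{24}\,\chi_4.$$
It is nonpositive outside $[0,3]$, and its maximum is $Q(2)=32$. Therefore $\mathbb E[\psi_wQ(z)]\le32\epsilon$.

The constant term contributes more than $35\epsilon$ to this expectation. The absolute values of the other four coefficients sum to less than $20$. So some $j\in\{1,2,3,4\}$ has $|\mathbb E[\psi_w\chi_j(z)]|\ge3\epsilon/20\ge\epsilon/7$. ∎

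## B Analysis of the Sample Complexity

We prove Theorem 3.2, using the facts in Appendix D.

Run Algorithm 1 for every $c\in\mathcal C$ on the same examples, and pool the candidates. Replace a zero candidate by any unit vector, which cannot increase its error. Then return the candidate with least empirical error on fresh examples.

Suppose one of $m$ candidates has error at most $\eta$, where $\eta\ge\epsilon$. By the multiplicative Chernoff bound, $O(\ln(2m)/\epsilon)$ fresh examples ensure that the chosen one has error at most $1.1\eta$ with probability $0.99$. It therefore suffices to analyze the run for the promised classifier.

Except in the dense case of (b), each expectation is estimated from a fresh batch. Only $\mathrm{poly}(1/\epsilon)$ batches need to be accurate. By Markov's inequality, a bound on the expected estimation error thus suffices for overall probability $0.99$, at a further cost of $\mathrm{poly}(1/\epsilon)$ in the sample size.

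**Part (a).** Take $\rho=\epsilon$. By Fact D.3, $O^*(k)$ examples estimate $\mathbb E[\psi_wx]$ to entrywise accuracy $\tau$. If all of $w_0,\dots,w_T$ had error above $1.3(\epsilon\sqrt L)^{1/2}$, Proposition 3.4 would give $T+1$ cuts. This contradicts Lemma 3.3. Finally, $1.1\cdot1.3<3/2$.

**Part (b), sparse case.** Take $P=\mathcal D$ and $\rho=\epsilon^3$. Condition (P1) is promised. Condition (P2) follows from Cauchy–Schwarz and $\Pr\{Z^2>J\}\le2\epsilon^{5/2}$. For (P3),
$$\Pr\{x^\top Bx\le J/5\}\le e^{J/10}\,\mathbb E\,e^{-x^\top Bx/2}=\frac{e^{J/10}}{\sqrt{\det(I+B)}}\le e^{J/10}2^{-J/2}\le\epsilon.\tag{3}$$

To implement Test, estimate $M$ by $\hat M$ to entrywise accuracy $\epsilon^5/k$. This takes $O^*(k^2)$ examples by Fact D.3. Find a feasible $U$ within $\epsilon$ of the optimum of the semidefinite program
$$\min\ \langle\hat M,U\rangle\quad\text{subject to}\quad U\succeq0,\quad\langle A^{-1},U\rangle=1,\quad\|U\|_1\le k\epsilon^{-4}.$$
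Supply $U$ if its value is at most $\Delta/15$, and otherwise say "stop".

Every feasible $U$ has $|\langle\hat M-M,U\rangle|\le\epsilon$. So a supplied matrix has $\langle M,U\rangle\le\Delta/10$. By (2), the matrix $vv^\top/(v^\top A^{-1}v)$ is feasible. So on "stop" we have
$$\frac{v^\top Mv}{v^\top A^{-1}v}\ge\frac\Delta{15}-2\epsilon\ge\frac\Delta{20}.$$
Hence Test is valid. Estimate the returned mean as in (a). By Proposition 3.5 and Lemma 3.3, some candidate has error at most $\Delta=O(\epsilon L)$.

**Part (b), dense case.** Let $P$ be the empirical distribution of $n=\lceil CdL^2/\epsilon\rceil$ examples, for a large constant $C$. Take $\rho=\epsilon^3$ and compute all expectations under $P$ exactly.

Let $\xi$ be a unit eigenvector for the least eigenvalue of $A^{1/2}MA^{1/2}$. If that eigenvalue is at most $\Delta/10$, supply $U=A^{1/2}\xi\xi^\top A^{1/2}$. Otherwise $M\succeq(\Delta/10)A^{-1}$, and we say "stop". This test is valid and supplies rank-one matrices.

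It remains to check (P1)–(P3). Consider the three families of sets
$$\{\psi_w=1\},\qquad\{\langle a,x\rangle^2>J\},\qquad\Big\{\sum_{i\le J}\langle u_i,x\rangle^2\le J/5\Big\}.$$
For a fixed example, membership is decided by one polynomial inequality of degree at most two in at most $dJ$ parameters. So each family has VC dimension $O(dJ)$ [16]. Apply Fact D.1 with $\eta=\epsilon/2$. Together with (3), it gives:

- (P1), and (P3) for matrices of rank at most $J$;
- $\mathrm{err}(w)\le2\,\mathrm{err}_P(w)+\epsilon$ for every $w$;
- for every $\|a\|_2\le1$, at most $m=\lceil\epsilon n\rceil$ examples have $\langle a,x\rangle^2>J$.

Note that $m\ge d$, and that there are at most $e^{m(L+1)}$ sets of $m$ examples. By Fact D.2, with probability at least $1-e^{-m}$, each of these sets forms a matrix of operator norm at most
$$2\sqrt m+\sqrt{2m(L+2)}\le\sqrt{3mL}.$$
The tail expectation in (P2) is then at most $3mL/n\le\epsilon J$. Fact D.2 also bounds the norm of the whole data matrix by $2\sqrt n$ with probability $0.999$, which gives the rest of (P2).

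These conditions are uniform, so the same examples can be reused in every round. Proposition 3.5 and Lemma 3.3 give a candidate with $\mathrm{err}_P(w)\le\Delta$. Its true error is $O(\epsilon L)$.

**Part (c).** Take $\rho=\epsilon^2$, $\lambda=\epsilon/7$ and $K=k+4T/\tau^2=O^*(k)$. Suppose $w$ was reached by a sequence of cuts and has $\mathrm{err}(w)>7\epsilon$. By Lemma 3.3, Proposition 3.6 applies, and its vector $u$ is $K$-sparse.

Let $W_j=\mathbb E[\psi_wH_j(x)]$ for $1\le j\le4$. By (1), every $\|W_j\|_F\le1$, and $|\langle W_j,u^{\otimes j}\rangle|\ge\lambda$ for some $j$.

*Estimating the tensors.* If $k\le\sqrt d$, define $\|W\|_\diamond=K^2\|W\|_\infty$. Otherwise, let $\|W\|_\diamond$ be the operator norm of $W$ viewed as a $d^{\lfloor j/2\rfloor}\times d^{\lceil j/2\rceil}$ matrix. In both cases,
$$|\langle W,u^{\otimes j}\rangle|\le\|W\|_\diamond.$$
We claim that $O^*(r^4)$ examples give empirical means with $\|\hat W_j-W_j\|_\diamond\le\lambda/4$. In the first case this is Fact D.3.

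In the second case, let $Y$ be the matrix form of $\psi_wH_j(x)$. For a unit vector $a$, (1) gives
$$\mathbb E\|Y^\top a\|_2^2\le\sum_b\mathbb E\langle H_j(x),a\otimes e_b\rangle^2\le d^2,$$
and the same holds with $Y$ in place of $Y^\top$. By Gaussian hypercontractivity, each entry of $Y$ has $L^t$ norm at most $t^2$ for $t\ge2$. Taking $t=2+\ln n$ shows that $n$ independent copies satisfy $(\mathbb E\max_i\|Y_i\|_F^2)^{1/2}=O(d^2\ln^22n)$. Fact D.4 now gives
$$\mathbb E\|\hat W_j-W_j\|_\diamond=O\Big(d\sqrt{\frac{\ln2d}{n}}+\frac{d^2\ln(2d)\ln^2(2n)}n\Big),$$
which proves the claim.

*Extracting a cut.* Let $\tilde W_j$ have least Frobenius norm subject to $\|\tilde W_j-\hat W_j\|_\diamond\le\lambda/4$. It is obtained by soft-thresholding the entries or the singular values of $\hat W_j$. Since $W_j$ is feasible, $\|\tilde W_j\|_F\le1$. For the index $j$ above, $|\langle\tilde W_j,u^{\otimes j}\rangle|\ge\lambda/2$.

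View $\tilde W_j$ as a $d\times d^{j-1}$ matrix, with singular values $\sigma_i$ and left singular vectors $\xi_i$. Then
$$\sum_i\sigma_i^2\le1,\qquad\sum_i\sigma_i^2\langle\xi_i,u\rangle^2\ge\lambda^2/4.$$
Indices with $\sigma_i^2<\lambda^2/8$ contribute at most $\lambda^2/8$ to the second sum. So one of the at most $8/\lambda^2$ other indices has $|\langle\xi_i,u\rangle|\ge\lambda/3$.

Let $g$ be the projection of this $\xi_i$ onto $w^\perp$, with the appropriate sign. Then $\|g\|_2\le1$, $\langle g,w\rangle=0$ and $\langle g,v\rangle\le-\beta\lambda/3\le-\epsilon^2$. Ranging over $j$, $i$ and the sign gives a list of $O(\epsilon^{-2})$ vectors that contains a cut.

*Searching the lists.* Run Algorithm 1 along every choice from these lists, using one fresh batch for each depth. The resulting tree has $2^{\mathrm{poly}(1/\epsilon)}$ nodes. Follow the path that always takes the first cut in the list. Its node at each depth is independent of the batch used there, so only $T+1$ batches need to be accurate, each at one node. By Lemma 3.3, this path contains a candidate with error at most $7\epsilon$. Finally, $1.1\cdot7<8$. ∎

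## C Analysis of Hardness Results

**Proof of Lemma 4.3.** We use Mills' ratio: if $\Pr\{Z\ge R\}=(1+o(1))\epsilon$, then $R=(1+o(1))\sqrt{2L}$ and $\varphi(R)=(1+o(1))\epsilon\sqrt{2L}$.

**Case $j=2$.** Choose $R$ with $\Pr\{Z\ge R\}=\epsilon$, and $b>0$ with $\varphi(0)-\varphi(b)=\varphi(R)$. Set
$$f(z)=\mathbb 1\{-b\le z<0\}+\mathbb 1\{z\ge R\}.$$
Item 1 is immediate. Item 2 holds because $\mathbb E[f(Z)Z]=\varphi(b)-\varphi(0)+\varphi(R)=0$.

We have $b=o(1)$ and $b^2=(2+o(1))\sqrt{2\pi}\,\varphi(R)$. Hence
$$p=(1+o(1))\frac b{\sqrt{2\pi}}=\big((4/\pi)^{1/4}+o(1)\big)(\epsilon\sqrt L)^{1/2}.$$
Item 3 follows because $(4/\pi)^{1/4}>1.06$.

**Case $j=4$.** Let $\eta=\epsilon^{3/2}$ and $I=\{z:1\le|z|\le2\}$. Choose $R$ with $\Pr\{Z\ge R\}=\epsilon-\eta$. We take
$$f(z)=\mathbb 1\{-b\le z<0\}+\mathbb 1\{|z|\ge R\}+(\eta+a_1z+a_3z^3)\mathbb 1\{z\in I\}.$$
For item 2 we need $f$ to be orthogonal to $z$, $z^2-1$ and $z^3$.

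Since $(z\varphi)'=(1-z^2)\varphi$, orthogonality to $z^2-1$ means
$$b\varphi(b)=2R\varphi(R)+\eta\,\mathbb E[(Z^2-1)\mathbb 1\{Z\in I\}].$$
The right side is $(4+o(1))\epsilon L$. The left side increases from $0$ to $\varphi(1)$ on $[0,1]$. So there is a solution $b=O(\epsilon L)$.

The symmetric terms of $f$ are orthogonal to $z$ and $z^3$. The slab has inner product $O(b^2)$ with each of them. Cancelling these two numbers is a linear system in $(a_1,a_3)$. Its matrix is the Gaussian Gram matrix of $z$ and $z^3$ on $I$, which is fixed and invertible. Thus $|a_1|,|a_3|=O(b^2)=o(\eta)$.

The last term of $f$ therefore takes values in $[0,2\eta]$. The three terms have disjoint supports, so $0\le f\le1$. Item 1 holds because
$$\mathbb E[f(Z)\mathbb 1\{Z\ge0\}]\le\epsilon-\eta+2\eta\Pr\{1\le Z\le2\}\le\epsilon.$$
Finally, $p=(4+o(1))\epsilon L$ and $2.05\cdot1.9<4$, which gives item 3. ∎

**Proof of Lemma 4.4.** We use the polynomial design of [17]. Identify $q^2\le d$ of the coordinates with $\mathbb F_q^2$. Let $\mathcal V$ consist of the normalized indicator vectors of the graphs of polynomials of degree at most $s<q$. Distinct graphs share at most $s$ points, so
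$$0\le\langle u,v\rangle\le s/q\le4r^{\gamma/5-1}.$$

Checking the two values of $y$ shows that
$$\ell_v(x,y)=\frac{(y-p)(f(\langle v,x\rangle)-p)}{p(1-p)}.$$
Let $f_i=\mathbb E[f(Z)\chi_i(Z)]$. Since $0\le f\le1$, we have $\sum_{i\ge1}f_i^2=\mathrm{Var}f(Z)\le p(1-p)$. By item 2 of Lemma 4.3,
$$\mathbb E_{\mathcal D_0}[\ell_u\ell_v]=\frac1{p(1-p)}\sum_{i\ge j}f_i^2\langle u,v\rangle^i\in[0,\langle u,v\rangle^j].$$
This is at most $1$ if $u=v$. It is at most $(4r^{\gamma/5-1})^j\le\kappa$ otherwise. ∎

**Proof of Theorem 4.2.** Put $n=r^{j-\gamma}$, so that $n\kappa=256r^{-\gamma/5}\le1/4$. Fix a function $F$ with values in $[0,1]$. Let $\mu_v$ and $\mu_0$ be its means under $\mathcal D_v$ and $\mathcal D_0$. Put $V=\mu_0(1-\mu_0)$, which is at least $\mathrm{Var}_{\mathcal D_0}F$. We claim that all but at most $8n$ vectors $v\in\mathcal V$ satisfy
$$|\mu_v-\mu_0|\le\sqrt{V/(2n)}.\tag{4}$$

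Suppose $m\ge1$ vectors violate (4), with the same sign of $\mu_v-\mu_0$. Summing over them, and using Cauchy–Schwarz and Lemma 4.4, gives
$$m\sqrt{V/(2n)}<\Big|\mathbb E_{\mathcal D_0}\Big[(F-\mu_0)\sum_v\ell_v\Big]\Big|\le\sqrt{V(m+m^2\kappa)}.$$
So $V>0$ and $1/(2n)<1/m+1/(4n)$, that is, $m<4n$. Counting both signs proves the claim.

If (4) holds, then $\mu_0$ is a legal answer for $\mathcal D_v$. Indeed, $\delta=|\mu_v-\mu_0|$ satisfies
$$\delta^2\le\frac{\mu_v(1-\mu_v)+\delta}{2n}\le\frac{\max\{\mu_v(1-\mu_v),\delta\}}n.$$
Let the oracle for $\mathcal D_v$ answer $\mu_0$ whenever this is legal, and $\mu_v$ otherwise.

Fix the random bits of the algorithm, and run it with the answer $\mu_0$ to every query. Let $(c',S)$ be its output. Regard $F=\mathbb 1\{x\in S,\ c'(x)\ne y\}$ as one more query. The fraction of $\mathcal V$ that violates (4) for any of these queries is at most
$$\frac{8n(2^s+1)}{q^{s+1}}\le16r^4(4/r)^s\le0.01.$$
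For every other $v$, the algorithm has the same run and the same output on $\mathcal D_v$.

For the last query, $\mu_0\ge p/2$, because under $\mathcal D_0$ the label is independent of $x$ and $p<1/2$. Also $2n\mu_0\ge np\ge L$, because $n\ge r\ge1/\epsilon$ and $p\ge\epsilon L$. So (4) gives
$$\mathrm{err}(c',S)=\mu_v\ge(1-L^{-1/2})\,p/2>E_j.$$
Averaging over the random bits gives a single $v$ for which this holds with probability at least $0.99$. ∎

**Proof of Theorem 4.5.** First take $v$ uniform in $\mathcal V$. The likelihood ratio of the resulting mixture with respect to $\mathbb Q$ is
$$\mathbb E_v\prod_{i=1}^n(1+\ell_v(x_i,y_i))=\sum_{I\subseteq[n]}\Lambda_I,\qquad\Lambda_I=\mathbb E_v\prod_{i\in I}\ell_v(x_i,y_i).$$
Each $\ell_v$ has mean zero under $\mathcal D_0$, so the $\Lambda_I$ are orthogonal. Each monomial of $G$ involves at most $D=\lfloor s/5\rfloor$ examples. Hence $G$ is orthogonal to $\Lambda_I$ whenever $|I|>D$.

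By Cauchy–Schwarz, the squared difference of means is at most $\mathrm{Var}_{\mathbb Q}(G)$ times
$$\sum_{t=1}^D\binom nt\,\mathbb E_{u,v}\big(\mathbb E_{\mathcal D_0}[\ell_u\ell_v]\big)^t\le\sum_{t=1}^D\Big((n\kappa)^t+\frac{n^t}{q^{s+1}}\Big)\le2n\kappa+\frac{2r^{4s/5}}{(r/2)^{s+1}}=O(r^{-\gamma/5}).$$
The same bound holds after any permutation of the $d$ coordinates of $\mathcal V$. Averaging over these permutations gives $\mathbb P$, and the result follows by convexity. ∎

## D Concentration Tools

Below, $C$ is an absolute constant.

**Fact D.1 (Relative VC Bound [18]).** Consider a family of sets of VC dimension at most $D\ge1$, and let $0<\eta<1/2$. Draw $n\ge CD\ln(1/\eta)/\eta$ examples. With probability at least $0.999$, the true and empirical probabilities $\mu,\hat\mu$ of every set in the family satisfy $\hat\mu\le2\mu+\eta$ and $\mu\le2\hat\mu+\eta$.

**Fact D.2 (Gaussian Matrices [19]).** An $m\times d$ matrix of independent standard normal entries has operator norm above $\sqrt m+\sqrt d+t$ with probability at most $e^{-t^2/2}$.

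**Fact D.3 (Entrywise Estimation).** Fix a function $\psi(x,y)\in[0,1]$ and polynomials $F_1,\dots,F_m$ of degree at most four with $\mathbb EF_i(x)^2\le3$. The empirical means over $n$ examples satisfy
$$\mathbb E\max_i\big|\hat{\mathbb E}[\psi F_i]-\mathbb E[\psi F_i]\big|\le C\ln^{5/2}(2m)/\sqrt n.$$

*Proof.* For $t\ge2$, Gaussian hypercontractivity gives $\|\psi F_i\|_{L^t}\le\sqrt3\,t^2$. By the Marcinkiewicz–Zygmund inequality, each deviation has $L^t$ norm $O(t^{5/2}/\sqrt n)$. Taking the maximum costs a factor $m^{1/t}$. Choose $t=2+\ln m$. ∎

**Fact D.4 (Sums Of Random Matrices [20]).** Let $X$ be a sum of independent centered $d_1\times d_2$ matrices $X_i$, and let $\Lambda=C\ln(d_1+d_2)$. In operator norm,
$$\mathbb E\|X\|\le\sqrt{\Lambda\max\{\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|\}}+\Lambda\big(\mathbb E\max_i\|X_i\|^2\big)^{1/2}.$$
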